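# Detection with Unlucky Training Sets: Unconditional Error Rates in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge-regularized detector trained on $n$ samples in dimension $p\propto n$ has an error probability that vanishes exponentially in $p$. The known decay rates are conditional on a typical training set. We determine the rates of the unconditional error probabilities, in which the training set is part of the experiment, for Gaussian data with general covariance. For the linear statistic the unconditional rate is always strictly smaller. It grows like the square root of the signal-to-noise ratio instead of linearly, it reacts to a single outlying eigenvalue, and for strong signals its leading term has no double descent. More generally, no rotation-equivariant linear detector gains more than an explicit constant over the detector that ignores the sample covariance, and this constant cannot be improved in general. For the quadratic statistic we obtain both error rates as one-dimensional maxima. Its false-alarm rate equals the conditional one up to an explicit critical threshold, and its miss rate stays linear in the signal-to-noise ratio.

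## 1 Introduction

Many detectors whiten an observation with a regularized sample covariance matrix and then apply a linear or quadratic rule. When the dimension $p$ and the sample size $n$ are comparable, their performance depends on the shape parameter $\gamma=p/n$ [6, 7, 9]. Chenchene, Baslamisli and Braca [1] recently computed the exponential decay rates of the error probabilities in this regime. They found double and multiple descent in $\gamma$, and showed that for isotropic data the rate returns to its optimal value as $\gamma\to\infty$.

Their rates hold almost surely, conditionally on the training set. In adaptive detection [3] and in information theory [4], the error probability is usually averaged over the training set as well. For error probabilities of constant order, the two conventions have the same limit. On the exponential scale they can differ, because exponentially rare training sets may cause almost all the errors. This leads to our first question:

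> *How fast does the error probability decay when the training set is part of the experiment?*

Without regularization and for $n>p$, the answer follows from the Beta law of Reed, Mallett and Brennan [2]; see [5] for a survey. That law rests on affine invariance, which the ridge destroys. For the regularized filter, the limit of the output signal-to-noise ratio [6] and its Gaussian fluctuations [8] are known, but they do not determine an exponent.

The closest large-deviation results concern regression. Zhu and Lu [10] treat a ridge risk that depends only on the sample eigenvalues and deviates at speed $n^2$. Bartolucci et al. [11] use the replica method. Asgari, Montanari and Saeed [12] obtain exponential upper bounds for empirical risk minimizers from the Kac–Rice formula. Our problem involves the sample eigenvectors, has speed $p$, and needs matching upper and lower bounds. We solve it for every $\gamma>0$ and every positive ridge.

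The linear statistic turns out to lose a great deal, which raises a second question:

> *Can a different regularization recover the loss?*

We show that, on average, the sample covariance is worth only a bounded amount to a linear detector, however strong the signal is.

### 1.1 Problem formulation

**Binary case.** We test
$$\mathcal H_0:\ x\sim\mathcal N(0,\Sigma)\qquad\text{against}\qquad \mathcal H_1:\ x\sim\mathcal N(s,\Sigma).$$
Training provides $\hat s\sim\mathcal N(s,\Sigma/n_1)$ and $\hat\Sigma=\frac1n\Sigma^{1/2}ZZ^T\Sigma^{1/2}$. Here $Z\in\mathbb R^{p\times n}$ is standard Gaussian, $n$ counts the degrees of freedom left after centering, and $\hat s,Z,x$ are independent. For $\lambda>0$, the statistics of [1] are
$$\hat T(x)=\hat s^T(\hat\Sigma+\lambda I)^{-1}x, \tag{1}$$
$$\hat T(x)=x^T(\hat\Sigma+\lambda I)^{-1}x. \tag{2}$$
Both reject $\mathcal H_0$ when $\hat T(x)>\tau_p$.

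**Large deviations performance.** We let $p,n,n_1\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Write $P_{FA}$ and $P_{MD}$ for the false-alarm and miss probabilities given the training set. We study the exponents of
$$\bar P_{FA}:=\mathbb E[P_{FA}],\qquad \bar P_{MD}:=\mathbb E[P_{MD}].$$
Every large deviation principle (LDP) below has speed $p$. The multi-hypotheses setting reduces to the binary one; see Remark B.2.

### 1.2 Contributions

1. **Linear statistic.** We prove an LDP for the quality of the trained filter and deduce the exact unconditional rate (Theorem 2.1). The rate obeys a square-root law (Proposition 2.2). For isotropic data, it returns to the optimum as $\gamma\to\infty$ if and only if $\mathsf{SNR}\le1$ (Proposition 2.3).
2. **Quadratic statistic.** We prove full LDPs under both hypotheses (Theorem 3.1) and find exactly when averaging changes the false-alarm rate (Proposition 3.2).
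3. **All equivariant linear detectors.** We bound what any of them can gain from the sample covariance, and show that the bound is sharp (Theorem 4.1).

### 1.3 Assumptions and definitions

Let $(\xi_i,v_i)$ be the eigenpairs of $\Sigma$. The following is assumed throughout.

**Assumption 1.**

- **A1)** The spectral measure of $\Sigma$ converges to $H$. The spectrum converges in Hausdorff distance to a compact set $K\subset(0,\infty)$, with $\xi_+:=\max K$.
- **A2)** $\frac1p\sum_i(v_i^Ts)^2\delta_{\xi_i}$ converges weakly to a nonzero measure $\nu_s\ll H$.

Convergence of the spectrum always holds along subsequences under the assumptions of [1]. Outliers are allowed, so $K$ may be larger than $\operatorname{supp}H$.

**Definition 1.1.** Set $\mathsf{SNR}:=\lim\frac1ps^T\Sigma^{-1}s$. Let $G$, $G_s$ and $\mathcal K$ be the images of $H$, $\nu_s(d\xi)/(\xi\,\mathsf{SNR})$ and $K$ under $\xi\mapsto r=\lambda/\xi$. Put $r_-:=\lambda/\xi_+$.

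Both $G$ and $G_s$ are probability measures. To vary $\mathsf{SNR}$ we multiply $s$ by a constant, which leaves them unchanged. The limit $p\to\infty$ is always taken first.

**Random matrix theory.** Define
$$\phi(t):=t-1-\log t,\qquad L(t):=\int\log\Big(1+\frac tr\Big)dG,\qquad C_*:=\min_{t>0}\Big\{\frac{\phi(t)}\gamma+L(t)\Big\}.$$
The derivative of the expression in braces has the sign of the increasing function $t+\gamma tL'(t)-1$. The minimizer $t_*$ is therefore the unique positive solution of
$$t_*\big(1+\gamma L'(t_*)\big)=1. \tag{3}$$
This is the Silverstein equation, with $t_*=\lambda/\kappa(\lambda)$ in the notation of [1].

We use two limits from [1, Propositions 2.1 and 3.1]. Let $\hat\mu,\hat\sigma^2$ be the conditional mean and variance of (1) under $\mathcal H_1$. After division by $p\,\mathsf{SNR}$, they converge in probability to
$$\mu_*=\int\frac{dG_s}{r+t_*},\qquad \sigma_*^2=\frac{\int(r+t_*)^{-2}dG_s}{1-\gamma t_*^2\int(r+t_*)^{-2}dG}. \tag{4}$$
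For (2), $\hat T/p$ converges in probability under $\mathcal H_j$ to $\mu_j:=L'(t_*)+j\,\mathsf{SNR}\,\mu_*$.

## 2 Linear decision statistics

As in [1], fix $\alpha\in(0,1)$ and take $\tau_p=\hat\sigma Q^{-1}(\alpha)$, where $Q$ is the Gaussian tail function. Then $P_{FA}=\alpha$ for every training set. Define the *loss factor*
$$\hat\rho:=\frac{(\hat\mu/\hat\sigma)_+^2}{s^T\Sigma^{-1}s}\in[0,1].$$
Uniformly over training sets,
$$P_{MD}=Q\big(\hat\mu/\hat\sigma-Q^{-1}(\alpha)\big)=\exp\{-\tfrac p2\,\mathsf{SNR}\,\hat\rho+o(p)\}. \tag{5}$$
The conditional rate of [1] is $R_{\gamma,\lambda}=\frac12\mathsf{SNR}\,\rho_*$, where $\rho_*:=\mu_*^2/\sigma_*^2$.

Call $(t,b)\in\mathbb R^2$ *admissible* if $\psi(r):=(r+t)^2+b$ is positive on $\mathcal K$. For such a pair, put
$$\mathfrak g_0:=\int\frac{dG_s}{\psi(r)},\qquad \mathfrak g_1:=\int\frac{r+t}{\psi(r)}\,dG_s .$$

**Theorem 2.1.** *The loss factor satisfies the LDP on $[0,1]$ with good rate function $J$, where $J(0)=\infty$ and*
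$$
\begin{aligned}
J(\rho)=\inf_{\mu,\chi>0}\ \sup_{(t,b)\text{ admissible}}\bigg\{&\frac12\int\log\frac{\psi(r)}{r^2}\,dG+\frac{2t-1-\log\chi}{2\gamma}\\
&+\frac1{2\gamma\chi}\Big[\frac\rho{\mu^2}\Big(b\,\mathfrak g_0+\frac{(\mu-\mathfrak g_1)^2}{\mathfrak g_0}\Big)-t^2-b\Big]\bigg\}-C_* .
\end{aligned}\tag{6}
$$
*The function $J$ does not depend on $\mathsf{SNR}$ and vanishes only at $\rho_*$. Moreover,*
$$\lim_{p\to\infty}\frac1p\log\bar P_{MD}=-\bar R_{\gamma,\lambda},\qquad \bar R_{\gamma,\lambda}=\min_{\rho}\Big\{J(\rho)+\frac{\mathsf{SNR}}2\rho\Big\}. \tag{7}$$

**Insights and properties.** The two rates agree only in the limit of weak signals.

**Proposition 2.2.**

1. *$\bar R_{\gamma,\lambda}<R_{\gamma,\lambda}$ for all $\gamma,\lambda,\mathsf{SNR}>0$.*
2. *$\bar R_{\gamma,\lambda}/R_{\gamma,\lambda}\to1$ as $\mathsf{SNR}\to0$.*
3. *As $\mathsf{SNR}\to\infty$,*
$$\bar R_{\gamma,\lambda}\sim2\sqrt{\frac{\lambda\,\mathsf{SNR}}{\gamma\,\xi_+}} . \tag{8}$$

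By part 2, the descents found in [1] persist for weak signals. By part 3, for any $\gamma_1<\gamma_2$ we have $\bar R_{\gamma_1,\lambda}>\bar R_{\gamma_2,\lambda}$ once the signal is strong enough.

The geometry enters (8) only through $\xi_+$. A single large eigenvalue of $\Sigma$ thus lowers the leading term, although it changes neither $H$ nor $R_{\gamma,\lambda}$.

For isotropic data, $R_{\gamma,\lambda}$ tends to the optimal value $\mathsf{SNR}/2$ as $\gamma\to\infty$ [1]. On average, this recovery has a sharp threshold.

**Proposition 2.3.** *Let $\Sigma=\xi I$ and $r=\lambda/\xi$. Then $J(1)=\infty$ and, for $\rho\in(0,1)$,*
$$J(\rho)=-\frac12\log\rho-C_*+\frac12\min_{\chi>0}\Big\{\frac1\gamma\Big[\phi(\chi)+\frac{1-\rho}\rho(\chi+2r)\Big]+\phi\Big(\frac{r^2(1-\rho)}{\gamma\rho\chi}\Big)\Big\}. \tag{9}$$
*Consequently,*
$$\lim_{\gamma\to\infty}\bar R_{\gamma,\lambda}=\begin{cases}\frac12\mathsf{SNR}&\text{if }\mathsf{SNR}\le1,\\[2pt] \frac12(1+\log\mathsf{SNR})&\text{if }\mathsf{SNR}>1.\end{cases}$$

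## 3 Quadratic decision statistic

For (2) we use deterministic thresholds, calibrated on the unconditional probabilities. For $\omega>0$, $\eta>-r_-$ and $j\in\{0,1\}$, define
$$N(\eta):=\mathsf{SNR}\int\frac{dG_s}{r+\eta},\qquad \omega_j(\eta):=\omega-jN(\eta).$$

**Theorem 3.1.** *Under $\mathcal H_j$, with the training set random, $\hat T(x)/p$ satisfies the LDP on $(0,\infty)$ with good rate function*
$$\bar I^{(j)}(\omega)=\frac12\sup_{\eta>-r_-}\Big\{L(\eta)-\eta\,\omega_j(\eta)+\frac1\gamma\log\big(1+\gamma\,\omega_j(\eta)\big)\Big\}-\frac{C_*}2, \tag{10}$$
*where the logarithm of a nonpositive number is $-\infty$. In particular:*

- *if $\bar P_{MD}=\beta\in(0,1)$, then $\frac1p\log\bar P_{FA}\to-\bar I^{(0)}(\mu_1)$;*
- *if $\bar P_{FA}=\alpha\in(0,1)$, then $\frac1p\log\bar P_{MD}\to-\bar I^{(1)}(\mu_0)$.*

To compare with [1], let $\mathfrak s$ be the Stieltjes transform of the limiting spectral measure of $\frac1nZZ^T+\lambda\Sigma^{-1}$, and let $T$ be the left edge of that measure. Let $\mathfrak s^{[-1]}$ be the inverse of $\mathfrak s$ on $(-\infty,T)$, continued by the constant $T$. The conditional false-alarm rate in [1, Theorem 3.2] is $I^{(0)}(\mu_1)$, where
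$$I^{(0)}(\omega)=\frac12\int_{\mu_0}^\omega\mathfrak s^{[-1]}(u)\,du .$$
Let $\eta(\omega)$ maximize $L(\eta)-\eta\omega$ over $\eta\ge-r_-$, and put
$$g(\omega):=\frac1{1+\gamma\omega}-\eta(\omega).$$

**Proposition 3.2.**

1. *Suppose $\xi_+=\max\operatorname{supp}H$. There is $S\in(\mu_0,\infty]$ such that $g$ increases strictly on $(0,S)$ and decreases strictly on $(S,\infty)$, and*
$$\bar I^{(0)}(\omega)=\frac12\int_{\mu_0}^\omega g(u)\,du,\qquad I^{(0)}(\omega)=\frac12\int_{\mu_0}^\omega g(\min\{u,S\})\,du .$$
*Hence the two false-alarm rates coincide if and only if $\mu_1\le S$. Moreover, $S<\infty$ if and only if $\gamma H(\{\xi_+\})<1$.*
2. *As $\mathsf{SNR}\to\infty$, the miss rate is $\bar I^{(1)}(\mu_0)=\frac12t_*\,\mathsf{SNR}+O(\log\mathsf{SNR})$.*

## 4 The value of the sample covariance for linear detection

Consider any statistic $\hat w^Tx$ with $\hat w=w(\hat s,\hat\Sigma)\neq0$, calibrated as in Section 2 so that $P_{FA}=\alpha$ for every training set. Call it *equivariant* if
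$$w(O\hat s,O\hat\Sigma O^T)=O\,w(\hat s,\hat\Sigma)\quad\text{for all orthogonal }O.$$
This class contains nonlinear spectral shrinkage, principal-component filters and early-stopped gradient methods, with any rotation-invariant tuning. The map $w$ may even depend on $H$ and $\nu_s$.

The matched filter $\hat w=\hat s$ ignores $\hat\Sigma$. Its rate, conditional or not, is
$$R_\infty=\frac{\mathsf{SNR}}2\rho_\infty,\qquad \rho_\infty:=\lim_{p\to\infty}\frac1{(e^T\Sigma e)(e^T\Sigma^{-1}e)},\qquad e:=\frac s{|s|}.$$
Conditionally, the ridge detector gains $\frac12(\rho_*-\rho_\infty)\mathsf{SNR}$ over it. This gain grows without bound in $\mathsf{SNR}$ whenever $\rho_*>\rho_\infty$.

Put $h:=\Sigma e-(e^T\Sigma e)e$. If $\nu_s$ is not a point mass, let $c_s\in(0,1)$ be the limiting correlation between $e^Tx$ and $h^Tx$.

**Theorem 4.1.**

1. *Every sequence of equivariant linear detectors satisfies*
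$$\limsup_{p\to\infty}-\frac1p\log\bar P_{MD}\le R_\infty+\frac1{2\gamma}\log\frac1{\rho_\infty}. \tag{11}$$
2. *Suppose $\nu_s$ is not a point mass. There are $M,\ell>0$, independent of $\mathsf{SNR}$, with the following property. Use (1) with $\lambda=\ell\,\mathsf{SNR}$ when $\|\hat\Sigma\|\le M$, and the matched filter otherwise. Then, as $\mathsf{SNR}\to\infty$,*
$$\liminf_{p\to\infty}-\frac1p\log\bar P_{MD}\ge R_\infty+\frac1{2\gamma}\log\frac1{1-c_s^2}-O\Big(\frac1{\mathsf{SNR}}\Big).$$
*If $\nu_s$ is supported on two points, then $1-c_s^2=\rho_\infty$, so the constant in (11) is attained in the limit.*

The second term in (11) does not depend on $\mathsf{SNR}$. By (3), $t_*\to1$ as $\lambda\to\infty$. So if $\rho_\infty<1$, Proposition 3.2 shows that the quadratic statistic with a large ridge beats every equivariant linear detector for strong signals, by a margin proportional to $\mathsf{SNR}$. It does so without any $\mathcal H_1$ training data.

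**Limitations.** The proofs use Gaussianity, and we report no experiments. When $\nu_s$ has more than two support points, Theorem 4.1 places the best gain between two constants without identifying it. Theorem 3.1 concerns deterministic thresholds. The training-dependent thresholds of [1] have the same limits but may have other unconditional exponents.

## 5 Conclusions

On the exponential scale, the misses of the regularized linear detector come almost entirely from atypical training sets. Counting them changes how the rate depends on the signal strength, the shape parameter and the spectrum. The quadratic statistic is much less affected. Natural next steps are the exact constant in Theorem 4.1 for general signals, and training data that are not Gaussian.

# Supplementary Material

## A Preliminaries

### A.1 Notation

Put
$$D:=\lambda\Sigma^{-1},\qquad W:=\tfrac1nZZ^T,\qquad A:=D+W.$$
Let $W'$ be $W$ with the last column of $Z$ removed. Constants $C,c>0$ do not depend on $p$.

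The variable $\hat\chi$ has the law of $\chi^2_n/n$. It satisfies the LDP on $(0,\infty)$ with good rate function $\phi/(2\gamma)$. We use Gaussian concentration for Lipschitz functions, and the bound [17, Theorem II.13]
$$\mathbb P\big(\|W\|^{1/2}\ge1+\sqrt{p/n}+y\big)\le e^{-ny^2/2},\qquad y\ge0. \tag{12}$$

### A.2 Random matrix theory

The first lemma replaces $W$ by a scalar. It rests on the Gaussian integral behind the classical dualities for inverse characteristic polynomials; see [20].

**Lemma A.1.** *For every $y\in\mathbb R^p$ and every Borel function $F\ge0$,*
$$\mathbb E\big[\det(A)^{-1/2}F(y^TA^{-1}y)\big]=\mathbb E\big[\det(D+\hat\chi)^{-1/2}F\big(y^T(D+\hat\chi)^{-1}y\big)\big].$$

*Proof.* For $B\succ0$ and $\theta\ge0$,
$$\det(B)^{-1/2}e^{-\theta y^TB^{-1}y/2}=(2\pi)^{-p/2}\int e^{-u^TBu/2+i\sqrt\theta\,u^Ty}\,du .$$
For fixed $u$, the variables $u^TWu$ and $\hat\chi|u|^2$ have the same law. Fubini's theorem gives the claim for $F(q)=e^{-\theta q/2}$. A finite measure on $[0,\infty)$ is determined by its Laplace transform. ∎

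The next lemma identifies $C_*$ with the usual Shannon transform [21].

**Lemma A.2.** *For each $\varepsilon>0$ and large $p$,*
$$\mathbb P\big(|\log\det(D^{-1}A)-pC_*|>\varepsilon p\big)\le2e^{-c\varepsilon^2p^2}.$$
*Moreover, uniformly over unit vectors $e$, with $P=I-ee^T$,*
$$\mathbb E\det(D+PW'P)=\det(D)\,e^{pC_*+o(p)} .$$

*Proof.* The gradient of $F=\log\det A$ with respect to $Z$ is $\frac2nA^{-1}Z$. Its squared norm is
$$\tfrac4n\operatorname{tr}(A^{-1}WA^{-1})\le\tfrac4n\operatorname{tr}A^{-1}\le C.$$
Thus $F-\mathbb EF$ is sub-Gaussian with bounded parameter, and $\log\mathbb Ee^{\theta F}=\theta\,\mathbb EF+O(1)$ for fixed $\theta$. The same holds for $\log\det B$, where $B=D+PW'P$.

Lemma A.1 and Varadhan's lemma give
$$\mathbb E\det(D^{-1}A)^{-1/2}=e^{-pC_*/2+o(p)}.$$
Hence $\mathbb EF=\log\det D+pC_*+o(p)$, which proves the first claim.

The matrices $B$ and $B_0=D+W'$ have the same compression to $e^\perp$. Therefore $\det B/\det B_0=e^TB_0^{-1}e/e^TB^{-1}e$. The logarithm of this ratio is at most $C+\log(1+\|W\|)$ in absolute value. So is $\log(\det A/\det B_0)$, since $A-B_0$ has rank one. It follows that $\mathbb E\log\det B=\mathbb EF+O(1)$, which proves the second claim. ∎

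### A.3 Large deviation theory

A sequence of random vectors $V$ has *local rate* $I$ if, at every point $\mathsf x$, both the upper and the lower limit of $\frac1p\log\mathbb P(|V-\mathsf x|<\delta)$ tend to $-I(\mathsf x)$ as $\delta\to0$. Together with exponential tightness, this gives the LDP with good rate function $I$ [16, Theorem 4.1.11 and Lemma 1.2.18].

We need a local rate for several Gaussian quadratic forms at once, without a steepness condition. The role of individual eigenvalues in such problems is known from [14, 15]. We prove the version that we use.

Let $a\in\mathbb R^p$ be such that $\frac1p\sum_i(v_i^Ta)^2\delta_{\lambda/\xi_i}$ converges to a finite measure $G_a\ll G$. For each $r\in\mathcal K$ there are unit vectors $e_r$, spanned by eigenvectors of $D$ whose eigenvalues tend to $r$, with
$$a^Te_r=o(\sqrt p). \tag{13}$$
Indeed, if $G(\{r\})=0$, then $G_a(\{r\})=0$, and any eigenvector with eigenvalue tending to $r$ works. Otherwise at least two eigenvalues tend to $r$, and we choose $e_r\perp a$ in the span of their eigenvectors.

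Let $f_0,f_1,f_2:(0,\infty)\to\mathbb R^k$ be continuous, let $z\sim\mathcal N(0,I)$, and define coordinatewise
$$V=\tfrac1p\big[z^Tf_2(D)z+a^Tf_1(D)z+a^Tf_0(D)a\big].$$
On $\Theta=\{\theta:2\theta\cdot f_2<1\text{ on }\mathcal K\}$, the function $\frac1p\log\mathbb Ee^{p\theta\cdot V}$ converges to
$$\Gamma(\theta)=-\frac12\int\log(1-2\theta\cdot f_2)\,dG+\int\Big[\theta\cdot f_0+\frac{(\theta\cdot f_1)^2}{2(1-2\theta\cdot f_2)}\Big]dG_a .$$

**Lemma A.3.** *$V$ has local rate $\Gamma^*(\mathsf x)=\sup_{\theta\in\Theta}\{\theta\cdot\mathsf x-\Gamma(\theta)\}$. If $\mathbb Q_p$ are laws of $z$ with $\mathbb E_{\mathbb Q_p}V\to\mathsf x$, then*
$$\Gamma^*(\mathsf x)\le\liminf\tfrac1p\,\mathrm{KL}\big(\mathbb Q_p\,\|\,\mathcal N(0,I)\big).$$

*Proof.* The upper bound on probabilities is Chernoff's inequality. The last claim follows from $p\,\theta\cdot\mathbb E_{\mathbb Q_p}V-\log\mathbb Ee^{p\theta\cdot V}\le\mathrm{KL}$.

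For the lower bound, assume $\Gamma^*(\mathsf x)<\infty$ and fix $\varepsilon\in(0,1)$. Let $\theta$ maximize
$$\theta\cdot\mathsf x-\Gamma(\theta)-\tfrac\varepsilon2|\theta|^2\quad\text{subject to}\quad 2\theta\cdot f_2\le1-\varepsilon\ \text{ on }\mathcal K .$$
Comparison with $\theta=0$ gives $|\varepsilon\theta|^2\le2\varepsilon\Gamma^*(\mathsf x)$. The constraints are linear, indexed by a compact set, and strictly satisfied at $0$. The Karush–Kuhn–Tucker conditions therefore give finitely many distinct $r_i\in\mathcal K$ and $c_i\ge0$ with
$$\mathsf x-\varepsilon\theta=\nabla\Gamma(\theta)+\sum_ic_if_2(r_i),\qquad 2\theta\cdot f_2(r_i)=1-\varepsilon .$$

Tilt the law of $z$ by $e^{p\theta\cdot V}$, translate it by $\sum_i\sqrt{pc_i}\,e_{r_i}$, and call the result $\mathbb Q$. It is Gaussian with bounded covariance. By (13), all cross terms involving the translation are $o(p)$. Hence $V\to\mathsf x-\varepsilon\theta$ in $\mathbb Q$-probability, and
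$$\tfrac1p\mathrm{KL}\to\big[\theta\cdot\nabla\Gamma(\theta)-\Gamma(\theta)\big]+\tfrac12\sum_ic_i\le\frac{\theta\cdot(\mathsf x-\varepsilon\theta)-\Gamma(\theta)}{1-\varepsilon}\le\frac{\Gamma^*(\mathsf x)}{1-\varepsilon}.$$
The first inequality uses that the bracket is nonnegative.

Let $E=\{|V-\mathsf x|<\delta\}$. For small $\varepsilon$ we have $\mathbb Q(E)\to1$. Apply $\log\mathbb P(E)\ge-(\mathrm{KL}+\log2)/\mathbb Q(E)$ and let $\varepsilon\to0$. ∎

## B Missing proofs of Section 2

Put
$$a:=\sqrt p\,\frac{\Sigma^{-1/2}s}{|\Sigma^{-1/2}s|},\qquad \hat u:=A^{-1}a,\qquad V(u):=\frac1p\big(a^Tu,\ |u|^2,\ u^TDu\big).$$
For $\mathsf x=(\mu,\sigma^2,\zeta)$ in the open set $\mathcal O=\{\mu>0,\ \sigma^2>0,\ \zeta<\mu\}$, write
$$\rho=\frac{\mu^2}{\sigma^2},\qquad \chi=\frac{\mu-\zeta}{\sigma^2},\qquad v=\gamma\chi\sigma^2 .$$
The triple $(\mu,\rho,\chi)\in(0,\infty)^3$ parametrizes $\mathcal O$. When $\hat s=s$, the loss factor is the value of $\rho$ at $V(\hat u)$.

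At $V(\hat u)$ we have $\mu-\zeta=\hat u^TW\hat u/p$. Since $D^{-1}a=\hat u+D^{-1}W\hat u$,
$$|W^{1/2}D^{-1}a|\le\big(1+\|W\|\,\|D^{-1}\|\big)\,|W^{1/2}\hat u|. \tag{14}$$
In particular, $V(\hat u)\in\mathcal O$ almost surely.

### B.1 The density of the filter

The next lemma applies the standard Kac–Rice formula for the density of an estimator; see [12, 13].

**Lemma B.1.** *Write $y=a-Du$, $\chi_u=u^Ty/|u|^2$, $v_u=u^Ty/n$ and $P=I-uu^T/|u|^2$. Let $f_{\hat\chi}$ be the density of $\hat\chi$. On $\{u^Ty>0\}$, the vector $\hat u$ has density $k(u,y)\Delta(u,y)$, where*
$$k(u,y)=\frac{f_{\hat\chi}(\chi_u)\,e^{n\chi_u/2}}{|u|\,(2\pi v_u)^{(p-1)/2}}\,e^{-|y|^2/(2v_u)},\qquad \Delta(u,y)=\mathbb E\det\Big(D+\frac{yy^T}{u^Ty}+PW'P\Big).$$

*Proof.* Fix $u\ne0$ and split $\mathbb R^n$ along $Z^Tu$. This gives, jointly in law,
$$Wu=\hat\chi u+|u|\sqrt{\hat\chi/n}\;Pz,\qquad W=\frac{(Wu)(Wu)^T}{u^TWu}+PW'P,$$
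with $\hat\chi$, $z\sim\mathcal N(0,I)$ and $W'$ independent. So $k(u,\cdot)$ is the density of $Wu$, and $\Delta(u,y)=\mathbb E[\det A\mid Wu=y]$.

Now treat $a$ as a variable. For test functions $F_1,F_2$, the substitution $a=Au$ gives
$$\int F_1(a)\,\mathbb EF_2(A^{-1}a)\,da=\int F_2(u)\,\mathbb E[F_1(Au)\det A]\,du .$$
Hence $\mathbb EF_2(A^{-1}a)=\int F_2(u)\,(k\Delta)(u,a-Du)\,du$ for almost every $a$.

Given $a_0$, take $F_2$ continuous with compact support in $\{u^T(a_0-Du)>0\}$. Both sides are then continuous near $a_0$, so the identity holds at $a_0$. ∎

### B.2 Proof of Theorem 2.1

*Step 1: the mean may be taken as known.* Since $n_1\to\infty$, the probability of $|\hat s-s|>\varepsilon\sqrt p$ decays faster than any exponential in $p$. On $\{\|W\|\le M\}$, the ratio $\hat\mu/(\hat\sigma\sqrt p)$ is Lipschitz in $\hat s/\sqrt p$ near $s/\sqrt p$, with constants depending only on $M$.

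Letting $M\to\infty$ in (12) shows that the loss factors built from $\hat s$ and from $s$ are exponentially equivalent. By [16, Theorem 4.2.13] we may assume $\hat s=s$.

*Step 2: exponential tightness.* Consider the event
$$\|W\|\le M,\qquad |W^{1/2}D^{-1}a|^2\ge|D^{-1}a|^2/M .$$
By (14), on this event $V(\hat u)$ stays in a compact subset of $\mathcal O$ depending only on $M$. By (12) and the LDP for $\hat\chi$, the exponent of the complementary event tends to infinity with $M$.

*Step 3: the local rate.* Fix $\mathsf x\in\mathcal O$. Let $\mathbb N_v$ be the law of $D^{-1}(a-\sqrt v\,z)$, with density
$$\varphi_v(u)=\det(D)\,(2\pi v)^{-p/2}e^{-|a-Du|^2/(2v)} .$$
On $\{|V(u)-\mathsf x|<\delta\}$ we have $|y|^2\le Cp$, and $(\chi_u,v_u)$ is within $O(\delta)+o(1)$ of $(\chi,v)$. The rank-one term in $\Delta$ changes the determinant by a bounded factor. Lemma A.2 and Stirling's formula therefore give, uniformly on this set,
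$$k\Delta=\varphi_v(u)\exp\Big\{p\Big[C_*+\frac{1+\log\chi}{2\gamma}+O(\delta)+o(1)\Big]\Big\}.$$

Under $\mathbb N_v$, Lemma A.3 applies to $V(u)$ with $f_2(r)=v\,(0,r^{-2},r^{-1})$. Call its local rate $\Gamma_v^*$. Then $V(\hat u)$ satisfies the LDP on $\mathcal O$ with good rate function
$$\mathcal J(\mathsf x)=\Gamma_v^*(\mathsf x)-\frac{1+\log\chi}{2\gamma}-C_* . \tag{15}$$

*Step 4: the Legendre transform.* Parametrize
$$\theta=-\frac1{2v}\big(2(q-t),\ t^2+b,\ 2t\big),\qquad (q,t,b)\in\mathbb R^3 .$$
Then $1-2\theta\cdot f_2=\psi(r)/r^2$, so $\theta\in\Theta$ exactly when $(t,b)$ is admissible. Also,
$$|a-Du|^2-2vp\,\theta\cdot V(u)=|a|^2-2a^T(D+t-q)u+u^T\psi(D)u .$$
Gaussian integration and the definitions of $\chi,v$ give
$$\Gamma_v(\theta)=-\frac12\int\log\frac\psi{r^2}\,dG-\frac{b\mathfrak g_0+2q\mathfrak g_1-q^2\mathfrak g_0}{2v},\qquad \theta\cdot\mathsf x=\frac t\gamma-\frac{t^2+b}{2\gamma\chi}-\frac{q\mu}v .$$
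The supremum over $q$ is attained at $(\mathfrak g_1-\mu)/\mathfrak g_0$. Insert this in (15) and use $v=\gamma\chi\mu^2/\rho$. The contraction principle gives (6). Then (5) and Varadhan's lemma give (7).

*Step 5: the zero of $J$.* We have $\|A^{-1}Z\|\le\sqrt{n\|A^{-1}\|}$. Differentiating $\hat u=A^{-1}a$ then shows that $Z\mapsto\hat u/\sqrt p$ is $C/\sqrt n$-Lipschitz. By Gaussian concentration and (4), $\mathbb P(|\hat\rho-\rho_*|>\varepsilon)$ is exponentially small for every $\varepsilon>0$. So $J$ vanishes exactly at $\rho_*$. ∎

**Remark B.2 (Multi-hypotheses setting).** Take finitely many equally likely classes, and suppose each difference $s_j-s_k$ of class means satisfies A2. Under class $k$, the error probability of the plug-in rule of [1] lies between the largest pairwise error probability and the sum of them. By Step 1 the means may be taken as known. Each pairwise error is then (5) with $\alpha=\frac12$ and signal $(s_j-s_k)/2$. The unconditional rate is thus exactly the minimum of (7) over these signals.

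### B.3 Proof of Proposition 2.2

Let $\mathbb Q_p$ be laws of $u$ with $\mathbb E_{\mathbb Q_p}V\to\mathsf x\in\mathcal O$. By Lemma A.3 and (15),
$$0\le J(\rho)\le\liminf\frac1p\mathrm{KL}(\mathbb Q_p\|\mathbb N_v)-\frac{1+\log\chi}{2\gamma}-C_* . \tag{16}$$

*Part 1.* For $w>0$, take $\mathbb Q_p=\mathcal N\big((D+t_*)^{-1}a,\ w(D+t_*)^{-2}\big)$. Put
$$f=\frac{t_*}{r+t_*},\qquad \mathfrak m_i=\int f^i\,dG,\qquad \mathfrak n=\int f^2\,dG_s .$$
Equation (3) reads $t_*=1-\gamma\mathfrak m_1$. The limit point $\mathsf x$ satisfies
$$\mu=\mu_*,\qquad \sigma^2=\frac{\mathfrak n+w\mathfrak m_2}{t_*^2},\qquad \mu-\zeta=\frac{\mathfrak n-w(\mathfrak m_1-\mathfrak m_2)}{t_*}.$$
At $w_*=\gamma\mathfrak n/(1-\gamma\mathfrak m_2)$ this gives $\sigma^2=\sigma_*^2$, $\chi=t_*^2$ and $v=w_*$. There,
$$\frac{\mathrm{KL}}p\to\frac12\int\big[(1-f)^2-1-2\log(1-f)\big]dG+\frac{\mathfrak n}{2w_*}=L(t_*)+\frac{t_*-1}\gamma+\frac1{2\gamma}.$$

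So the right side of (16) vanishes at $w_*$. It is smooth and nonnegative nearby, and hence is $O(\varepsilon^2)$ at $w_*+\varepsilon$. Meanwhile $\rho\le\rho_*-c\varepsilon$. For small $\varepsilon>0$, (7) gives $\bar R_{\gamma,\lambda}<\frac12\mathsf{SNR}\,\rho_*$.

*Part 2.* We have $\bar R_{\gamma,\lambda}/\mathsf{SNR}=\min_\rho\{J(\rho)/\mathsf{SNR}+\rho/2\}$. This tends to $\rho_*/2$, because $J$ is a good rate function whose only zero is $\rho_*$.

*Part 3.* By (7), it suffices to show that $J(\rho)\sim2r_-/(\gamma\rho)$ as $\rho\to0$.

For the lower bound, let $e=\hat u/|\hat u|$, $q=e^TWe$ and $d=\lambda_{\min}(D)$, so that $d\to r_-$. Since $Ae$ is parallel to $a$,
$$\hat\rho^{-1/2}=\frac{|Ae|}{e^TAe}\le\frac{\|D\|+\sqrt{q\|W\|}}{d+q}\le\frac{\|D\|}d+\frac{\|W\|^{1/2}}{2\sqrt d}.$$
With (12), this gives $J(\rho)\ge\frac1{2\gamma}\big(2\sqrt{r_-/\rho}-C\big)_+^2$.

For the upper bound, let $\mathbb Q_p$ be the law of
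$$u=\frac{\sqrt\rho}{2r_-}\Big(\sqrt\rho\,a+\sqrt{(1-2\rho)p}\;e_{r_-}+\sqrt\rho\,z\Big),$$
with $e_{r_-}$ as in (13). The limit point has loss factor $\rho$, and
$$\chi=r_-+O(\rho),\qquad v=\frac{\gamma\rho}{4r_-}\big(1+O(\rho)\big),\qquad \tfrac1p\mathbb E|a-Du|^2\to1+O(\rho).$$
The formula for the divergence between Gaussian laws and (16) give
$$J(\rho)\le\frac{1+O(\rho)}{2v}+O\Big(\log\frac1\rho\Big)=\frac{2r_-}{\gamma\rho}+O\Big(\log\frac1\rho\Big).\qquad∎$$

### B.4 Proof of Proposition 2.3

Here $D=rI$, so $\mathcal J$ is finite only if $\zeta=r\sigma^2$. In that case $\mu=(\chi+r)\sigma^2$ and $\sigma^2=\rho/(\chi+r)^2$.

Under $\mathbb N_v$, the vector $y=a-ru$ has law $\mathcal N(0,vI)$. Let $y_\perp$ be its component orthogonal to $a$. The vector $V(u)$ is a continuous injective function of the independent variables $a^Ty/p$ and $|y_\perp|^2/p$. At $V(u)=\mathsf x$,
$$\frac{|y_\perp|^2}p=r^2\sigma^2(1-\rho),\qquad \frac{|y|^2}p=\sigma^2\Big[\chi^2+\frac{1-\rho}\rho(\chi+r)^2\Big].$$
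Adding the Gaussian and chi-square rates gives, for $\rho<1$,
$$\Gamma_v^*(\mathsf x)=\frac1{2\gamma}\Big[\chi+\frac{(1-\rho)(\chi+r)^2}{\rho\chi}\Big]-\frac12-\frac12\log\frac{r^2(1-\rho)}{\gamma\chi}.$$
The rate is infinite for $\rho\ge1$. Substituting in (15) and minimizing over $\chi$ yields (9).

As $\gamma\to\infty$, we have $0\le C_*\le\phi(1/\gamma)/\gamma+L(1/\gamma)\to0$. The minimum in (9) is nonnegative. For fixed $\rho$ it tends to zero, as the choice $\chi=r^2(1-\rho)/(\gamma\rho)$ shows. Hence
$$\bar R_{\gamma,\lambda}\to\tfrac12\inf_{0<\rho<1}\{\mathsf{SNR}\,\rho-\log\rho\},$$
which is the stated limit. ∎

## C Missing proofs of Section 3

### C.1 Proof of Theorem 3.1

Let $y=\Sigma^{-1/2}x$, so that $\hat T=y^TA^{-1}y$. For $t>0$, put $T_t=\frac1py^T(D+t)^{-1}y$.

*Step 1: reweighting.* Let $\tilde{\mathbb P}$ have density $Y=\det(A)^{-1/2}/\mathbb E\det(A)^{-1/2}$ with respect to $\mathbb P$. By Lemma A.2 and its proof, $Y\le e^{Cp}$, and $|\log Y|\le\varepsilon p$ outside an event of probability $2e^{-c\varepsilon^2p^2}$. So every sequence of events has the same exponent under $\mathbb P$ and $\tilde{\mathbb P}$.

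By Lemma A.1, under $\tilde{\mathbb P}$ the variable $\hat T/p$ has the law of $T_{\tilde\chi}$. Here $\tilde\chi$ is independent of $y$ and has density proportional to $\det(D+t)^{-1/2}f_{\hat\chi}(t)$. It satisfies the LDP with good rate function
$$\Psi(t)=\tfrac12\big[\phi(t)/\gamma+L(t)-C_*\big].$$

*Step 2: the mixture.* For $\eta>-r_-$, Gaussian integration gives
$$\tfrac1p\log\mathbb E\,e^{-p(\eta-t)T_t/2}\to-\tfrac12\big[L(\eta)-L(t)+(\eta-t)jN(\eta)\big]. \tag{17}$$
By Lemma A.3, $T_t$ has local rate
$$I_t(\omega)=\tfrac12\sup_{\eta>-r_-}\{L(\eta)-L(t)-(\eta-t)\,\omega_j(\eta)\}.$$
Since $|\log T_t-\log T_{t'}|\le C|t-t'|$, the pair $(\tilde\chi,T_{\tilde\chi})$ has local rate $\Psi(t)+I_t(\omega)$. It is exponentially tight in $(0,\infty)^2$, because $\tilde\chi$ and $|y|^2/p$ are exponentially tight in $(0,\infty)$. By contraction, $\hat T/p$ has the good rate function
$$\bar I^{(j)}(\omega)=\inf_{t>0}\{\Psi(t)+I_t(\omega)\}=\frac12\inf_{t>0}\sup_{\eta>-r_-}\Phi(t,\eta)-\frac{C_*}2, \tag{18}$$
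where $\Phi(t,\eta)=\phi(t)/\gamma+L(\eta)-(\eta-t)\,\omega_j(\eta)$.

*Step 3: exchanging the extrema.* The function $\Phi$ is convex in $t$, and it is concave in $\eta$ by (17). Choose $\eta_0$ with $\omega_j(\eta_0)>0$. Then $\Phi(\cdot,\eta_0)$ has compact sublevel sets.

Suppose $m<\inf\sup\Phi$. Finitely many open sets $\{\Phi(\cdot,\eta_i)>m\}$ cover the compact set $\{\Phi(\cdot,\eta_0)\le m\}$. Sion's theorem [19], applied on a compact interval containing $\eta_0$ and the $\eta_i$, gives $\sup\inf\Phi\ge m$. The extrema may thus be exchanged. Since $\inf_t\{\phi(t)/\gamma+tw\}=\frac1\gamma\log(1+\gamma w)$, we obtain (10).

*Step 4: error probabilities.* Each $I_t$ is finite and convex on $(0,\infty)$. By (18), $\bar I^{(j)}$ is upper semicontinuous. Being a rate function, it is then continuous.

The function $I_t$ vanishes at $m(t)=L'(t)+jN(t)$, which decreases continuously in $t$ and equals $\mu_j$ at $t_*$. Let $\omega<\omega'\le\mu_j$ and $t>0$.

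- If $m(t)\ge\omega'$, then $I_t(\omega')\le I_t(\omega)$.
- Otherwise $m(t')=\omega'$ for some $t'\in[t_*,t)$, and $\bar I^{(j)}(\omega')\le\Psi(t')\le\Psi(t)$.

So $\bar I^{(j)}$ is nonincreasing on $(0,\mu_j]$. The same argument shows that it is nondecreasing on $[\mu_j,\infty)$.

Fixing the error probability under $\mathcal H_j$ forces $\tau_p/p\to\mu_j$. Since $\mu_0<\mu_1$, both exponents follow from the LDP. ∎

### C.2 Proof of Proposition 3.2

*Part 1.* Differentiating (10) gives $(\bar I^{(0)})'=g/2$, and $\bar I^{(0)}(\mu_0)=0$. By (3), $g(\mu_0)=0$ and $g>0$ on $(\mu_0,\infty)$.

Put $\ell_i(\eta)=\int(r+\eta)^{-i}dG$ and $\omega_+=\lim_{\eta\downarrow-r_-}\ell_1(\eta)$. For $\omega\ge\omega_+$, the function $g(\omega)=r_-+1/(1+\gamma\omega)$ is strictly decreasing. For $\omega=\ell_1(\eta)<\omega_+$,
$$g'(\omega)=\frac1{\ell_2}-\frac\gamma{(1+\gamma\ell_1)^2}.$$
This has the sign of $B(\eta)-\sqrt\gamma$, where $B=(1+\gamma\ell_1)/\sqrt{\ell_2}$. Since $\ell_1\ell_3\ge\ell_2^2$, the function $B$ increases strictly in $\eta$, and it tends to infinity. This proves the existence of $S>\mu_0$, with $g'>0$ on $(0,S)$.

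Let $\pi_+=H(\{\xi_+\})$. If $\omega_+<\infty$, then $\pi_+=0$ and $S<\infty$. If $\omega_+=\infty$, then $B\to\gamma\sqrt{\pi_+}$ as $\eta\downarrow-r_-$. For $\pi_+>0$, this follows from $\ell_i\sim\pi_+(r_-+\eta)^{-i}$. For $\pi_+=0$, it follows from
$$\ell_1\le\delta^{-1}+\sqrt{G([r_-,r_-+\delta])\,\ell_2}\qquad\text{for all }\delta>0.$$
Hence $S<\infty$ exactly when $\gamma\pi_+<1$.

It remains to identify $\mathfrak s^{[-1]}$. The equation of Silverstein and Bai [18, Theorem 1.1] reads
$$\mathfrak s(z)=\ell_1\big(\tilde\eta(z)\big),\qquad \tilde\eta(z)=\frac1{1+\gamma\mathfrak s(z)}-z .$$
So $g(\mathfrak s(z))=z$ for very negative $z$. By analyticity, $\mathfrak s$ equals the inverse of $g|_{(0,S)}$ on $(-\infty,\min\{T,g(S)\})$, where $g(\infty)$ is understood as a limit.

By Pringsheim's theorem, a Stieltjes transform cannot be continued analytically through the left edge of its measure. Hence $T\ge g(S)$.

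Suppose $T>g(S)$. Then $S=\mathfrak s(g(S))$ is finite, and finiteness of $\mathfrak s'(g(S))$ excludes $g'(S^-)=0$. Thus $S=\omega_+$ and $\tilde\eta(g(S))=-r_-$. Since $\tilde\eta'\le-1$, the function $\mathfrak s\circ\tilde\eta^{-1}$ continues $\ell_1$ analytically through $-r_-$. This is impossible, because $r_-$ is the left edge of $G$. Therefore $T=g(S)$ and $\mathfrak s^{[-1]}(u)=g(\min\{u,S\})$.

*Part 2.* By (3), $1+\gamma\mu_0=1/t_*$. At $\omega=\mu_0$, the expression in braces in (10) is
$$L(\eta)-\eta\mu_0+\eta N(\eta)+\tfrac1\gamma\log\big(1/t_*-\gamma N(\eta)\big).$$
It is finite only if $\eta\ge\gamma t_*\mathsf{SNR}-\max\mathcal K$. For large $\mathsf{SNR}$, on that range $L(\eta)-\eta\mu_0$ is decreasing and $\eta N(\eta)\le\mathsf{SNR}$. The supremum is therefore at most
$$(1-\gamma t_*\mu_0)\,\mathsf{SNR}+O(\log\mathsf{SNR})=t_*\mathsf{SNR}+O(\log\mathsf{SNR}).$$
At $\eta=\gamma t_*\mathsf{SNR}$, we have $\eta N(\eta)=\mathsf{SNR}-O(1)$, and the argument of the logarithm is at least $r_-/(t_*(r_-+\eta))$. This gives the matching lower bound. ∎

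## D Missing proofs of Section 4

**Proof of Theorem 4.1, part 1.** The argument is a change of measure of the kind used in Chernoff's bound for two hypotheses. Let $U=2ee^T-I$ be the reflection that fixes $s$, and define
$$\Sigma'^{-1}=\tfrac12\big(\Sigma^{-1}+U\Sigma^{-1}U\big).$$
This is the block-diagonal part of $\Sigma^{-1}$ for the splitting $\mathbb Re\oplus e^\perp$. Hence $\operatorname{tr}(\Sigma^{-1}\Sigma')=p$. By the Schur complement formula,
$$\det(\Sigma^{-1}\Sigma')=\frac1{(e^T\Sigma e)(e^T\Sigma^{-1}e)}=:\rho_p .$$
It follows that $\mathrm{KL}\big(\mathcal N(0,\Sigma')\,\|\,\mathcal N(0,\Sigma)\big)=-\frac12\log\rho_p$.

The training set is generated by $n+1$ independent $\mathcal N(0,\Sigma)$ vectors, namely $\sqrt{n_1}(\hat s-s)$ and the columns of $\Sigma^{1/2}Z$. Let $\mathbb P'$ be the law under which they have covariance $\Sigma'$. Since $Us=s$ and $U\Sigma'U=\Sigma'$, equivariance shows that $\hat w$ and $U\hat w$ have the same $\mathbb P'$-law. The event
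$$E=\{\hat w^T\Sigma\hat w\ge(U\hat w)^T\Sigma(U\hat w)\}$$
therefore has $\mathbb P'(E)\ge\frac12$.

The log-likelihood ratio is a sum of $n+1$ independent terms. Each is a constant plus a quadratic form of rank at most two and bounded norm, so it has bounded variance. Chebyshev's inequality gives
$$\mathbb P(E)\ge\tfrac14\,\rho_p^{(n+1)/2}e^{-C\sqrt n}.$$

Write $\hat w=(e^T\hat w)e+\hat w_\perp$. On $E$, the variance $\hat w^T\Sigma\hat w$ is at least the average of the two quadratic forms that define $E$. That is,
$$\hat w^T\Sigma\hat w\ge(e^T\hat w)^2\,e^T\Sigma e+\hat w_\perp^T\Sigma\hat w_\perp .$$
So the loss factor of $\hat w$ is at most $\rho_p$ on $E$. Equation (5) holds for every linear statistic, and gives $\bar P_{MD}\ge\mathbb P(E)\,e^{-pR_\infty+o(p)}$. This is (11). ∎

**Proof of Theorem 4.1, part 2.** As in Step 1 of Appendix B.2, we may take $\hat s=s$. Let $v_1$, $v_2$ and $k$ be the limits of $e^T\Sigma e$, $h^T\Sigma h$ and $h^T\Sigma e=|h|^2$. They exist by A2.

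The number $k$ is the variance of the normalized measure $\nu_s$, so $k>0$. Since $h\perp e$ and $\Sigma$ is uniformly well conditioned, $c_s^2=k^2/(v_1v_2)<1$. Choose
$$\theta=\frac k{v_1v_2-k^2},\qquad \lambda=\frac{2\gamma R_\infty}{\theta v_1}.$$
Thus $\lambda$ is proportional to $\mathsf{SNR}$.

On $\{\|\hat\Sigma\|\le M\}$, the filter is parallel to $e-\hat\Sigma e/\lambda+O(\lambda^{-2})$. Its loss factor is
$$\rho_p\Big(1+\frac{2\,h^T\hat\Sigma e}{\lambda\,e^T\Sigma e}\Big)+O(\lambda^{-2}),$$
with constants depending on $M$ but not on $p$. Outside that event the loss factor is $\rho_p$. By (5),
$$\bar P_{MD}\le e^{-pR_\infty+O(p/\mathsf{SNR})+o(p)}\Big(\mathbb E\,e^{-n\theta h^T\hat\Sigma e}+\mathbb P(\|\hat\Sigma\|>M)\Big).$$

The variable $n\,h^T\hat\Sigma e$ is a sum of $n$ independent products of two jointly Gaussian variables. Therefore
$$\big(\mathbb E\,e^{-n\theta h^T\hat\Sigma e}\big)^{1/n}\to\big[(1+\theta k)^2-\theta^2v_1v_2\big]^{-1/2}=(1-c_s^2)^{1/2}.$$
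By (12), we can fix $M$, independently of $\mathsf{SNR}$, so that $\mathbb P(\|\hat\Sigma\|>M)\le(1-c_s^2)^{n/2}$ for large $p$. This proves the bound.

Finally, $c_s$ and $\rho_\infty$ depend only on the normalized measure $\nu_s$. If it has two support points, both can be computed in dimension two. In the basis $(e,h/|h|)$,
$$1-c_s^2=\frac{\det\Sigma}{\Sigma_{11}\Sigma_{22}}=\frac1{\Sigma_{11}(\Sigma^{-1})_{11}}=\rho_\infty .\qquad∎$$
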